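\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\title{A damped sign-constrained likelihood is locally minimax in Hellinger loss, up to logarithms, for every Poisson or mixture design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\E}{\mathbb E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\maketitle

\begin{abstract}
Sign constraints are known to regularize high-dimensional regression under conditions on the design. We show that, for count data and mixture models, near-optimal prediction by convex optimization requires no such condition. The data are a Poisson process or an i.i.d.\ sample of expected size $n$, whose intensity is a non-negative combination of $p$ arbitrary known densities. We maximize the likelihood under the sign constraint, while an adversary damps each column of the likelihood matrix within a budget that depends only on the sample size and on $p$. This is a concave program. At every signal, its squared Hellinger risk for the intensity is at most $C\log^3(np)(1+M)$. Here $M$ is the minimax risk over a Hellinger ball around the signal, of any radius at least as large as the root of the estimator's own risk. Ordinary maximum likelihood can lose a factor of order $n$, already for $p$ of order $n^2$. It does satisfy the same bound for count data whose non-zero expected counts are at least one, which covers loss tomography on every network. For monotone likelihood ratio families it satisfies the bound with one more logarithm.
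\end{abstract}

\section{Introduction}

In many high-dimensional problems the coefficients are non-negative by their nature. Examples are losses in a network, emission rates in tomography and the weights of a mixture. Such models are often fitted with the sign constraint as the only regularization. For least squares, \citet{meinshausen} and \citet{slawski} showed that this can match the guarantees of the Lasso if the design satisfies a \emph{Positive Eigenvalue Condition} and a compatibility or restricted eigenvalue condition. \citet{koike} treat generalized linear models.

The motivating application of \citet{meinshausen} is network tomography. In his simulations, an additional $\ell_1$-constraint almost never helped. The designs there have two notable features. First, the column of a node is an average of the columns of its children, so compatibility can fail outright. Second, every column is a probability vector: if the losses are individual packets, the regression is a mixture model. This suggests a question that involves no eigenvalues. \emph{Given an arbitrary collection of probability distributions as columns, is a sign-constrained fit nearly as accurate as the design allows?} We answer it for prediction in Hellinger distance.

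Let $X_1,\ldots,X_p$ be known probability densities and write $u_\beta=\sum_j\beta_jX_j$. For observations $Z_1,\ldots,Z_N$, the maximum likelihood estimator is
\begin{equation}\label{eq:ml}
\hat\beta^{ml}\in\mathop{\rm argmax}_{\beta\ge0}\ \ell(u_\beta),\qquad \ell(u):=\sum_{i=1}^N\log u(Z_i)-\int u .
\end{equation}
This is the estimator of \citet{shepp} in emission tomography and, on a finite set of components, that of \citet{kiefer} for mixtures. It turns out that the answer for (\ref{eq:ml}) is negative in general, and that one modification makes it positive for all designs. For $\lambda\ge0$, let $\mathcal T_\lambda$ be the set of non-negative $N\times p$ matrices with column sums at most $\lambda$. The \emph{damped likelihood estimator} is
\begin{equation}\label{eq:damped}
\hat\beta\in\mathop{\rm argmax}_{\beta\ge0}F_\lambda(\beta),\qquad
F_\lambda(\beta):=\min_{T\in\mathcal T_\lambda}\ \sum_{i=1}^N\log\Big(\sum_{j=1}^p\beta_jX_j(Z_i)e^{-T_{ij}}\Big)-\|\beta\|_1 .
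\end{equation}
As a minimum of concave functions, $F_\lambda$ is concave. By the variational formula for the logarithm of a sum and the minimax theorem,
\begin{equation}\label{eq:dual}
F_\lambda(\beta)=\max_q\ \sum_{i,j}q_{ij}\log\frac{\beta_jX_j(Z_i)}{q_{ij}}-\lambda\sum_j\max_iq_{ij}-\|\beta\|_1 ,
\end{equation}
where $q$ ranges over the row-stochastic matrices. Thus (\ref{eq:damped}) is a single concave program in $O(Np)$ variables, whose only input is the matrix $(X_j(Z_i))$. The penalty in (\ref{eq:dual}) is the facility location relaxation of the number of components. It has been used in exemplar-based clustering \citep{elhamifar,yen}.

Existing guarantees for (\ref{eq:ml}) mostly restrict the components. \citet{li} and \citet{dalalyan} assume bounded density ratios, and the fast rates of the latter involve a compatibility constant. For Gaussian location mixtures there are near-optimal and adaptive rates \citep{chzhang,saha}, with fewer logarithms than we obtain, and a self-regularization property \citep{polyanskiy}. For arbitrary components, \citet{compton} find the optimal Kullback--Leibler rates in the worst case over all collections of a given size. The minimax risk of a particular collection can be far smaller. Estimators built from pairwise tests \citep{birge} adapt to the metric structure of the model, but search over exponentially large nets.

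Closest in spirit is \citet{lzhang}. For Gaussian regression over an $\ell_1$-ball, he constructs a polynomial-time estimator within a factor $\log p$ of the global minimax risk for every design. The construction relies on one fixed Euclidean geometry, whereas the Fisher information of a mixture changes with the signal and the likelihood ratios may be unbounded. Convexity of the model alone is not enough for optimality of the likelihood, even in the Gaussian case \citep{lzhang,chatterjee,prasadan}. We are not aware of an earlier efficiently computable estimator that is minimax up to logarithms for every collection of densities, either globally or locally.

Section~\ref{sec:notation} introduces the model and the local minimax risk. The results are stated in Section~\ref{sec:main} and applied to network tomography in Section~\ref{sec:network}. Proofs are in the appendix.

\section{Notation and Assumptions}\label{sec:notation}

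The columns $X_1,\ldots,X_p$ are probability densities with respect to a $\sigma$-finite measure on a space $\mathcal Z$. Nothing else is assumed about them. The true intensity is $\mu=u_{\beta^*}$ for some $\beta^*\ge0$, which need not be sparse or identifiable. We write $\mu(I)=\int_I\mu$ for a set $I$, and put
\[ n:=\|\beta^*\|_1=\int\mu\ \ge3,\qquad L:=\log(np). \]
The number of non-zero entries of $\beta$ is $\|\beta\|_0$. The letters $C,c$ denote positive universal constants, which may change from line to line.

\subsection{Observation schemes}

Two schemes are treated together. In the \emph{Poisson scheme}, $Z_1,\ldots,Z_N$ form a Poisson process with intensity $\mu$, and the parameter set is $\{\beta\ge0\}$. In the \emph{sampling scheme}, $N=n$ is fixed, the $Z_i$ are i.i.d.\ with density $\mu/n$, and the parameter set is $\{\beta\ge0:\|\beta\|_1=n\}$. Optimizing over the scale of $\beta$ shows that the maximizers in (\ref{eq:ml}) and (\ref{eq:damped}) have $\ell_1$-norm $N$. They are zero if $N=0$. Any measurable choice of maximizer is allowed.

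\paragraph{Example I: count data.} The space $\mathcal Z$ is countable, with counting measure. In the Poisson scheme we observe independent counts $Y_z\sim\mathrm{Poisson}((\mathbf X\beta^*)_z)$. Every non-negative matrix $\mathbf X$ without zero columns is covered, after rescaling its columns.

\paragraph{Example II: mixtures.} In the sampling scheme, $\beta^*/n$ is a vector of mixing weights. The components may live on a space of any dimension and may have different supports.

\paragraph{Example III: monotone likelihood ratio.} Here $\mathcal Z\subseteq\mathbb R$ and $X_j(z)X_{j'}(z')\ge X_j(z')X_{j'}(z)$ whenever $j\le j'$ and $z\le z'$. This holds for any finite subset of a one-parameter natural exponential family or of a log-concave location family.

\subsection{Local minimax risk}

The loss is $h^2(u,v):=\int(\sqrt u-\sqrt v)^2$. In the sampling scheme it is $n$ times the same quantity for the densities, so the parametric rate corresponds to a risk of order one. For $0<r\le\infty$, define
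\[ M(\mu,r):=\inf_{\hat u}\ \sup_{\beta:\ h(u_\beta,\mu)\le r}\ \E_\beta\,h^2(\hat u,u_\beta), \]
where $\beta$ ranges over the parameter set of the scheme. The infimum is over all estimators. They may use $\mu$ and $r$, and need not take values in the model. In particular $M(\mu,r)\le r^2$. The global minimax risk is $M(\mu,\infty)$.

\section{Main Results}\label{sec:main}

Let $R(\mu):=\E\,h^2(u_{\hat\beta},\mu)$ be the risk of the damped likelihood estimator.

\begin{theorem}\label{theorem:main}
There are universal constants $C_0,C$ such that the following holds with $\lambda=C_0\log^2(2Np)$. In both schemes, for every design, every $\beta^*\ge0$ with $n\ge3$ and every $0<r\le\infty$, with probability at least $1-Cn^{-2}$,
\begin{equation}\label{eq:main}
\min\{h^2(u_{\hat\beta},\mu),\,r^2\}\ \le\ CL^3\,\{1+M(\mu,r)\}.
\end{equation}
The same bound holds for $\min\{R(\mu),r^2\}$.
\end{theorem}

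The estimator knows neither the centre nor the radius of the ball. The minimum with $r^2$ is needed because a competitor who knows the centre can simply report it. Two choices of $r$ give the following.

\begin{corollary}\label{corr:main}
In the setting of Theorem~\ref{theorem:main},
\[ R(\mu)\le CL^3\big\{1+M\big(\mu,\sqrt{R(\mu)}\big)\big\}. \]
In the sampling scheme, $\sup_\mu R(\mu)\le CL^3(1+M^*)$, where $M^*$ is the global minimax risk for the given design.
\end{corollary}

So if the estimator has a large risk at some signal, then every estimator has nearly as large a risk at some signal within distance $\sqrt{R(\mu)}$ of it. Since $p$ enters only through its logarithm, infinite families can be handled by discretization.

\begin{corollary}\label{corr:infinite}
In the sampling scheme, let $\mu/n$ be any mixture of a jointly measurable family of densities. Let $X_1,\ldots,X_p$ be members of the family that form an $n^{-2}$-net of it in $L_1$. Then the estimator of Theorem~\ref{theorem:main} satisfies $\min\{R(\mu),r^2\}\le CL^3\{1+M(\mu,r)\}$ for all $r$, where $M$ now refers to all mixtures of the family.
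\end{corollary}

To see this, move the mixing distribution to the net, which gives $\mu'$ with $\int|\mu-\mu'|\le1/n$. The laws of the two samples are within $1/n$ in total variation and the loss is at most $2n$. Hence $R(\mu)\le2R(\mu')+C$. For $r\ge2$, apply Theorem~\ref{theorem:main} to $\mu'$ with radius $r/2$. For $r<2$ there is nothing to prove.

We turn to the undamped estimator. For $\beta$ with $u_\beta(Z_i)>0$ for all $i$, define
\[ D(\beta):=\sum_{j=1}^p\max_{i\le N}\frac{\beta_jX_j(Z_i)}{u_\beta(Z_i)} . \]
Each component is counted with the largest posterior probability that it receives from any observation. Thus $D(\beta)\le\|\beta\|_0$, and $D(\hat\beta^{ml})$ can be read off the fit.

\begin{theorem}\label{theorem:ml}
In both schemes, for every $\beta^*\ge0$ with $n\ge3$ and every $0<r\le\infty$, with probability at least $1-Cn^{-2}$, the quantity $\min\{h^2(u_{\hat\beta^{ml}},\mu),r^2\}$ is at most
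\begin{enumerate}
\item[(a)] $CL^3\{1+M(\mu,r)\}+CL^2D(\hat\beta^{ml})$ for every design;
\item[(b)] $CL^3\{1+M(\mu,r)\}+CL^2\kappa$ for count data (Example I), where $\kappa:=\sum_{z:\,\mu(z)<1}\mu(z)$;
\item[(c)] $CL^4\{1+M(\mu,r)\}$ under monotone likelihood ratio (Example III).
\end{enumerate}
The bounds in (b) and (c) also hold with the loss replaced by its expectation.
\end{theorem}

The extra terms in (a) and (b) cannot be dropped.

\begin{theorem}\label{theorem:fail}
In both schemes, for every integer $n\ge6$, there are a count design with $p=4n^2+1$ and a signal of total mass $n$ such that $M(\mu,2\sqrt n)\le40$, while $h^2(u_{\hat\beta^{ml}},\mu)\ge cn$ whenever $n/2\le N\le2n$.
\end{theorem}

On this design the damped estimator has risk $O(\log^3n)$ at $\mu$, by Theorem~\ref{theorem:main}. The example is a finite version of the classical ones in which a likelihood is drawn to narrow spikes \citep{kiefer,bahadur}.

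The proofs of Theorems~\ref{theorem:main} and~\ref{theorem:ml} use the minimax risk as an input. If it is small, Fano's inequality and a pigeonhole argument show that every nearby mixture is an \emph{average} of sparse mixtures close to it. The device is partial colouring \citep{beck,spencer}, combined with repeated halving as in the approximation of zonoids \citep{talagrand}. It remains to show that the sparse mixtures have nearly the same likelihood as their average. The loss in likelihood is controlled by a variance, which can be written in terms of two independent sparse copies, and pairs of sparse mixtures are few enough for a union bound. Passing from sparse to general vectors by averaging is related to Maurey's method and the transfer principle of \citet{oliveira}.

\section{Network Tomography}\label{sec:network}

Consider a directed acyclic network, and let $X_j(z)$ be the probability that a packet at node $j$ is routed to leaf $z$. This is the design of \citet{meinshausen}. In place of his additive Gaussian noise, suppose that node $j$ loses a Poisson number of packets with mean $\beta_j^*$, independently across nodes, and that destinations are drawn independently. The numbers of packets missing at the leaves are then independent Poisson variables with means $\mu(z)$, as in Example I.

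Suppose each leaf expects either no loss or at least one lost packet. Then $\kappa=0$, and Theorem~\ref{theorem:ml}(b) shows that the sign constraint alone is locally minimax up to a factor $CL^3$ and an additive term $CL^3$. This holds for every topology, every routing and every number of lossy nodes. In this sense, no additional regularization can help by more than logarithmic factors.

The conclusion changes when losses are spread thinly over very many leaves. The design in Theorem~\ref{theorem:fail} has $4n^2$ leaves. One node spreads its traffic uniformly. Every other node sends a fraction $1/n$ of its traffic to a leaf of its own, and the rest according to a common non-uniform distribution. Statistically there are only two kinds of node, and they are easy to tell apart. Yet if all losses occur at the uniform node, maximum likelihood assigns none to it, because each lost packet is better explained by the node that favours its leaf. Damping removes this advantage.

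\section{Discussion}

For Poisson and mixture models, one concave program is locally minimax up to logarithms on every design and at every signal. The sign constraint alone suffices for counts that are not too small and for monotone likelihood ratio families. On other designs, the observable quantity $D(\hat\beta^{ml})$ bounds the additional error of the undamped fit, up to logarithms.

The results concern the fitted intensity in a well-specified model. Recovery of the coefficients needs further conditions, since they may not be identifiable. Local minimaxity also does not prevent another estimator from doing better at an individual signal. We do not claim that the powers of $L$ are sharp. The constant $C_0$ given by the proof is large, and we have not studied its practical calibration.

\section{Appendix: Proofs}

Fix $\mu$ and $r$. The event $n/2\le N\le2n$ has probability at least $1-Cn^{-2}$, and on it both estimators have loss at most $n+N\le3n$. As $M(\mu,r)$ is non-decreasing in $r$, it suffices to prove the probability bounds for $r\le\sqrt n$. Put $k:=1+M(\mu,r)$. The bounds are trivial if $r^2$ is at most a constant times $L^2k$. For Theorems~\ref{theorem:main} and~\ref{theorem:ml} and all lemmata, we therefore assume
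\begin{equation}\label{eq:standing} C_1L^2k\le r^2\le n \end{equation}
with a sufficiently large universal $C_1$. The constants in the lemmata do not depend on $C_1$.

In both schemes, $\E\exp\{\sum_ig(Z_i)\}\le\exp\{\int(e^g-1)\mu\}$ for $g$ with values in $[-\infty,\infty)$. Hence, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:exp} \sum_ig(Z_i)\le\int(e^g-1)\mu+x . \end{equation}
If $0\le g\le1$, the integral is at most $2\int g\mu$. Let $\Omega$ be the event that $n/2\le N\le2n$, that $\mu(Z_i)>0$ for all $i$, and that the conclusions of Lemmas~\ref{lemma:union} and~\ref{lemma:comp} hold. It has probability at least $1-Cn^{-2}$.

\subsection{Proof of Theorem~\ref{theorem:main}}

Let $C_0$ be the constant of Lemma~\ref{lemma:main}. On $\Omega$ we have $C_0L^2\le\lambda\le CL^2$. Take $\beta^\circ$ from Lemma~\ref{lemma:comp}. The function minimized in (\ref{eq:damped}) is convex in $T$, and its partial derivatives at $T=0$ are $-\beta_jX_j(Z_i)/u_\beta(Z_i)$. Therefore
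\[ F_\lambda(\beta^\circ)\ge\ell(u_{\beta^\circ})-\lambda D(\beta^\circ)\ge\ell(\mu)-CL^3k . \]
By (\ref{eq:standing}), $h(u_{\beta^\circ},\mu)\le r/4$. So there is a point $\beta$ on the segment from $\beta^\circ$ to $\hat\beta$ with $h(u_\beta,\mu)=\min\{h(u_{\hat\beta},\mu),r/4\}$. By concavity, $F_\lambda(\beta)\ge F_\lambda(\beta^\circ)$. Lemma~\ref{lemma:main} gives $h^2(u_\beta,\mu)\le CL^3k$, which proves (\ref{eq:main}).

For the risk, let $r$ be arbitrary again. We may assume that $r^2$ exceeds the right side of (\ref{eq:main}), so the loss itself obeys this bound on an event of probability at least $1-Cn^{-2}$. The loss is always at most $n+N$. By the Cauchy--Schwarz inequality, the complementary event contributes at most $C$ to the risk.

\subsection{Proof of Theorem~\ref{theorem:ml}}

We use Lemma~\ref{lemma:main} with $\lambda=0$. The bounds in expectation follow from those in probability as above.

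(a) Choose $\beta$ on the segment from $\beta^\circ$ to $\hat\beta^{ml}$ as before. Then $\ell(u_\beta)\ge\ell(u_{\beta^\circ})\ge\ell(\mu)-CL^2k$. The function $D$ is subadditive and invariant under scaling, so $D(\beta)\le CLk+D(\hat\beta^{ml})$. Lemma~\ref{lemma:main} gives the claim.

For (b) and (c) we use the pointwise inequality $|\sqrt{(a+b)/2}-\sqrt b|\ge|\sqrt a-\sqrt b|/4$. It shows that there is a point $\beta$ on the segment from $\beta^*$ to $(\beta^*+\hat\beta^{ml})/2$ such that $u:=u_\beta$ satisfies
\[ h(u,\mu)=\tfrac14\min\{h(u_{\hat\beta^{ml}},\mu),r\},\qquad u\ge\mu/2,\qquad\ell(u)\ge\ell(\mu). \]
By Lemma~\ref{lemma:main}, $h^2(u,\mu)\le C_0L^2\{k+D(\beta)\}$. It remains to bound $D(\beta)$. Write $\pi_z(j):=\beta_jX_j(z)/u(z)$ where $u(z)>0$.

(b) Let $H$ be the finite set $\{z:\mu(z)\ge1\}$. By (\ref{eq:exp}), with probability at least $1-n^{-2}$ there are at most $2\kappa+2L$ observations outside $H$. Each contributes at most one to $D(\beta)$. If $H$ is not empty, let $z(j)$ maximize $\pi_z(j)$ over $H$. Apply Lemma~\ref{lemma:sparse} to $\beta$ and a stochastic matrix with one row, so that $d=1$. Put $\tilde u=u_{\beta\xi}$ and $H_\xi=\{z(j):\beta_j\xi_j>0\}$, a set of at most $CLk$ points. We have $\tilde u\le2u+2(\sqrt{\tilde u}-\sqrt u)^2$, and $u\ge1/2$ on $H$. Hence
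\[ \sum_j\pi_{z(j)}(j)=\E_\xi\sum_j\xi_j\pi_{z(j)}(j)\le\E_\xi\sum_{z\in H_\xi}\frac{\tilde u(z)}{u(z)}\le CLk+4\,\E_\xi h^2(\tilde u,u)\le CLk . \]
Thus $D(\beta)\le CLk+2\kappa$, as required.

(c) By the quantile transform, the observations can be represented as a monotone image of uniform points in $[0,n]$. Apply (\ref{eq:exp}) with $x=3L$ to each of $\lceil n\rceil$ unit intervals covering $[0,n]$. With probability at least $1-Cn^{-2}$, each contains at most $5L$ points. Then every interval $I\subseteq\mathbb R$ that contains $b:=\lfloor10L\rfloor+1$ or more observations has $\mu(I)\ge1$.

The distributions $\pi_z$ satisfy
\begin{equation}\label{eq:mlr} \pi_z(j)\pi_{z'}(j')\ge\pi_{z'}(j)\pi_z(j')\qquad(j\le j',\ z\le z'). \end{equation}
In particular, the distribution function $\pi_z(\le j)$ is non-increasing in $z$. Let $z_1$ be the smallest observation. Given $z_t$, let $j_t$ be the smallest index with $\pi_{z_t}(\le j_t)\ge7/8$. Let $z_{t+1}$ be the smallest observation $z$ with $\pi_z(\le j_t)<1/8$, if there is one. This yields strictly increasing sequences $(z_t)$ and $(j_t)$ of some length $K\le N$.

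The points $z_t$ cut the observations into $K$ blocks, the $t$-th of which starts at $z_t$. Let $z$ be in this block and let $z'$ be its largest element. Then $\pi_{z_t}(\ge j_t)\ge1/8$ and $\pi_{z'}(\le j_t)\ge1/8$. Summing (\ref{eq:mlr}) over one index gives
\[ \pi_z(j)\le8\pi_{z_t}(j)\quad(j\le j_t),\qquad\pi_z(j)\le8\pi_{z'}(j)\quad(j\ge j_t). \]
Hence $D(\beta)\le16K$.

For $1\le a\le K':=\lfloor K/b\rfloor-1$, put $G_a=\{j:j_{ab}<j\le j_{(a+1)b}\}$ and $I_a=[z_{ab+1},z_{(a+1)b}]$. The intervals are disjoint and each contains at least $b$ observations, so $\int_{I_a}u\ge1/2$. Moreover $\pi_z(G_a)\ge3/4$ on $I_a$. For $\eta\in\{\pm1\}^{K'}$, the function $w_\eta=\sum_a\eta_a\sum_{j\in G_a}\beta_jX_j$ therefore satisfies $\eta_aw_\eta\ge u/2$ on $I_a$. In the notation of Lemma~\ref{lemma:entropy}, $w_\eta\in\mathcal B_\beta$, and $\|w_\eta-w_{\eta'}\|_u^2$ is at least half the Hamming distance of $\eta$ and $\eta'$. Each set of the cover in that lemma thus contains $w_\eta$ for at most $(K'+1)^{Ck}\le e^{CLk}$ sign vectors. It follows that $K'\le CLk$, and so $D(\beta)\le CL^2k$.

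\subsection{Proof of Theorem~\ref{theorem:fail}}

Let $\mathcal Z=\{1,\ldots,4n^2\}$, split into two halves. Let $X_0$ be uniform. Let $g$ be uniform within each half, with masses $3/4$ and $1/4$. For $j\in\mathcal Z$ put $X_j=(1-1/n)g+e_j/n$, where $e_j$ is the point mass at $j$. Take $\mu=nX_0$.

If $h(u_\beta,\mu)\le2\sqrt n$, then $\|\beta\|_1\le9n$. Let $\bar u$ be obtained by averaging $u_\beta$ within each half. Then $h^2(u_\beta,\bar u)\le\int|u_\beta-\bar u|\le18$. The histogram with the two halves as bins estimates $\bar u$ with risk at most $2$, since the variance of each bin count is at most its mean. Thus $M(\mu,2\sqrt n)\le40$.

The fit $\hat u=u_{\hat\beta^{ml}}$ satisfies $\sum_iX_j(Z_i)/\hat u(Z_i)\le1$ for all $j$, with equality if $\hat\beta^{ml}_j>0$. Taking $j=Z_i$ gives $\hat u(Z_i)\ge1/n$. If $N\le2n$, then $\sum_iX_0(Z_i)/\hat u(Z_i)\le1/2$, so $\hat\beta^{ml}_0=0$. Consequently $\hat u$ gives mass at least $5N/8$ to the first half and at most $3N/8$ to the second, while $\mu$ gives them equal mass. Merging cells does not increase $h$, so $h^2(\hat u,\mu)\ge\frac12(\sqrt{5/8}-\sqrt{3/8})^2N\ge cn$.

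\subsection{Lemmata}

\begin{lemma}\label{lemma:main}
There is a universal $C_0$ such that the following holds on $\Omega$. Let $\lambda\ge0$ and $\beta\ge0$, with $h(u_\beta,\mu)\le r/4$ and $F_\lambda(\beta)>-\infty$. Then there is a number $d\ge1$, equal to $D(\beta)$ if $\lambda=0$, such that
\[ h^2(u_\beta,\mu)+\lambda d\ \le\ 4\{\ell(\mu)-F_\lambda(\beta)\}+C_0L^2(k+d). \]
\end{lemma}

\begin{proof}
The data are fixed throughout. Let $T$ attain the minimum in (\ref{eq:damped}), and put
\[ v_i=\sum_j\beta_jX_j(Z_i)e^{-T_{ij}},\qquad q_{ij}=\beta_jX_j(Z_i)e^{-T_{ij}}/v_i,\qquad d=\sum_j\max_iq_{ij}. \]
The gradient of the objective in $T$ is $-q$. By first-order optimality, $T$ maximizes $\sum_{i,j}q_{ij}T'_{ij}$ over $T'\in\mathcal T_\lambda$. Thus $\sum_{i,j}q_{ij}T_{ij}=\lambda d$.

Take $\xi$, $W_i$ and $m$ from Lemma~\ref{lemma:sparse}. Round up to $\gamma_j=\lceil\beta_j\xi_j\rceil$ and put $\tilde u=u_\gamma$. Since $h(u_{\beta\xi},\mu)\le\sqrt n/3$, the vector $\gamma$ belongs to the set $\Gamma$ of Lemma~\ref{lemma:union}, and $\|\gamma\|_0\le m$. Rounding adds mass at most $m$, and so moves the intensity by at most $m$ in $h^2$. Hence
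\begin{equation}\label{eq:close} \E_\xi\|\gamma\|_1\le\|\beta\|_1+m,\qquad\E_\xi h^2(\tilde u,u_\beta)\le Cm . \end{equation}
Define $\Delta_i=\log\{\tilde u(Z_i)/(v_iW_i)\}$. We have $\tilde u(Z_i)\ge v_i\sum_jq_{ij}\xi_je^{T_{ij}}$, so Jensen's inequality gives
\[ \Delta_i\ge W_i^{-1}\sum_jq_{ij}\xi_jT_{ij}\ge0,\qquad G:=\E_\xi\sum_i\Delta_i\ge\lambda d/2 . \]
Now $\E_\xi W_i=1$, and $\log w\ge(w-1)-(w-1)^2$ for $w\ge1/2$. Therefore
\begin{equation}\label{eq:lower} \E_\xi\,\ell(\tilde u)\ge F_\lambda(\beta)+G-V-m,\qquad V:=\sum_i\mathrm{Var}_\xi(W_i). \end{equation}

To bound $V$, let primes denote an independent copy of the construction. Put $\epsilon=1/16$ and $\varphi=\min\{\epsilon^2,\log^2(\tilde u/\tilde u')\}$. We have $\log(W_i/W_i')=\log(\tilde u/\tilde u')(Z_i)-\Delta_i+\Delta_i'$, and $W_i,W_i'\in[1-\epsilon,1+\epsilon]$. It follows that
\[ |W_i-W_i'|\le2\min\{\epsilon,|\log(W_i/W_i')|\}\le2\sqrt{\varphi(Z_i)}+2\sqrt{\epsilon(\Delta_i+\Delta_i')} . \]
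By (\ref{eq:pair}) and (\ref{eq:close}),
\[ V=\tfrac12\,\E_{\xi,\xi'}\sum_i(W_i-W_i')^2\le4\,\E_{\xi,\xi'}\sum_i\varphi(Z_i)+8\epsilon G\le\tfrac1{16}\E_\xi h^2(\tilde u,\mu)+\tfrac12G+CmL . \]
Insert this in (\ref{eq:lower}), and bound $\ell(\tilde u)$ from above by (\ref{eq:single}). The result is
\[ \tfrac{15}{16}\E_\xi h^2(\tilde u,\mu)+\tfrac12G\le\ell(\mu)-F_\lambda(\beta)+CmL . \]
By (\ref{eq:close}), $\E_\xi h^2(\tilde u,\mu)\ge\frac12h^2(u_\beta,\mu)-Cm$. The claim follows from $G\ge\lambda d/2$ and $m=C_2L(k+d)$.
\end{proof}

\begin{lemma}\label{lemma:sparse}
Let $\beta\ge0$ with $h(u_\beta,\mu)\le r/4$. Let $q$ be a row-stochastic matrix with $p$ columns and at most $2n$ rows, and put $d=\sum_j\max_iq_{ij}$. There is a random vector $\xi\ge0$ with finitely many values such that, writing $\beta\xi$ for the entrywise product,
\[ \E_\xi\xi_j=1\ \mbox{ for all }j,\qquad\E_\xi h^2(u_{\beta\xi},u_\beta)\le CLk . \]
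Moreover, with a universal $C_2\ge1$, every realization satisfies
\[ \|\beta\xi\|_0\le m:=C_2L(k+d),\qquad h(u_{\beta\xi},\mu)\le r/3,\qquad\max_i|W_i-1|\le\tfrac1{16},\quad\mbox{where }W_i:=\sum_jq_{ij}\xi_j . \]
\end{lemma}

\begin{proof}
Put $y_j=\max_iq_{ij}$ and append the stochastic row $q_{0j}=y_j/d$. As $d\ge1$, this row is also bounded by $y_j$. We start from $\xi\equiv1$ and repeat the following step while $s:=\|\beta\xi\|_0>m$. The step assumes that $h(u_{\beta\xi},\mu)\le r/3$ and that $W_i\le2$ for all rows, including row $0$. We check afterwards that this remains true.

Let $A$ consist of the $\lceil s/2\rceil$ indices in the support of $\beta\xi$ with the smallest values of $y_j\xi_j$. Since $\sum_jy_j\xi_j=dW_0\le2d$, these values are at most $4d/s$. Hence $\sum_{j\in A}(q_{ij}\xi_j)^2\le8d/s$ for every row. Call $\eta\in\{\pm1\}^A$ \emph{good} if
\[ \Big|\sum_{j\in A}\eta_j\Big|\le\frac{|A|}8\qquad\mbox{and}\qquad\Big|\sum_{j\in A}\eta_jq_{ij}\xi_j\Big|\le8\sqrt{dL/s}\quad\mbox{for all rows }i . \]
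By the inequalities of Chebyshev and Hoeffding, the fraction of sign vectors that are not good is at most $64/|A|+2(2n+1)e^{-4L}$. This is at most $1/2$ if $C_2$ is large.

Apply Lemma~\ref{lemma:entropy} to $\beta\xi$, and put $w_\eta=\sum_{j\in A}\eta_j\beta_j\xi_jX_j$. One set of the cover contains $w_\eta$ for at least $2^{|A|-1}e^{-CLk}$ good vectors. For large $C_2$ this exceeds $2^{0.82|A|}$, which bounds the size of a Hamming ball of radius $|A|/4$. So two of these vectors, $\eta$ and $\eta'$, differ in more than $|A|/4$ places.

Let $\chi=(\eta-\eta')/2$, extended by zero outside $A$. As $|\sum_j\chi_j|\le|A|/8$, each of the values $+1$ and $-1$ occurs at least $|A|/16\ge s/32$ times in $\chi$. Toss a fair coin and replace $\xi$ by $\xi(1+\chi)$ or by $\xi(1-\chi)$. This preserves the mean of $\xi$. For either outcome:
\begin{enumerate}
\item the support size becomes at most $31s/32$;
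\item every $W_i$ changes by at most $8\sqrt{dL/s}$;
\item the current intensity $u$ becomes $u\pm w_\chi$, and $h(u\pm w_\chi,u)\le\|w_\chi\|_u\le C\sqrt k$.
\end{enumerate}
By the first property there are at most $33L$ steps. The intensity thus moves by at most $CL\sqrt k$ in total, which is at most $r/12$ by (\ref{eq:standing}). The changes of $W_i$ are dominated by a geometric series with sum $C\sqrt{dL/m}$, which is at most $1/16$ for large $C_2$. By induction, the assumptions of the step hold throughout, and every realization has the stated properties.

For the bound in expectation, let $\mathcal K(v,u)=\int\{v\log(v/u)-v+u\}$. It satisfies $h^2(v,u)\le\mathcal K(v,u)\le\|v-u\|_u^2$. In one step,
\[ \mathcal K(u\pm w_\chi,u_\beta)=\mathcal K(u,u_\beta)+\mathcal K(u\pm w_\chi,u)\pm\int w_\chi\log(u/u_\beta). \]
The last integral is finite, since $|w_\chi|\le u$ and $u/u_\beta$ is bounded, and its sign is fair. Each step therefore increases the expectation of $\mathcal K(\cdot,u_\beta)$ by at most $Ck$. This gives $\E_\xi h^2(u_{\beta\xi},u_\beta)\le CLk$.
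\end{proof}

\begin{lemma}\label{lemma:entropy}
Let $\beta\ge0$ and $u=u_\beta$, with $h(u,\mu)\le r/3$. Put $\|w\|_u^2=\int_{u>0}w^2/u$ and
\[ \mathcal B_\beta=\Big\{\sum_j\chi_j\beta_jX_j:\ \max_j|\chi_j|\le1\Big\}. \]
Then $\mathcal B_\beta$ can be covered by $e^{CLk}$ sets of $\|\cdot\|_u$-diameter at most $C\sqrt k$.
\end{lemma}

\begin{proof}
Write $\mathcal B=\mathcal B_\beta$, let $U$ be the unit ball of $\|\cdot\|_u$, and put $t=170\sqrt k$. Let $w_1,\ldots,w_J\in\mathcal B\cap tU$ have pairwise distances at least $t/4$. We first show that $\log J\le Ck$.

The intensities $v_a=u+w_a/2$ have non-negative coefficients and lie between $u/2$ and $3u/2$. Hence, for $a\ne b$,
\[ h(v_a,v_b)\ge\frac{\|w_a-w_b\|_u}{2\sqrt6}\ge\frac t{20},\qquad h^2(v_a,u)\le\mathcal K(v_a,u)\le\frac{t^2}4 . \]
By (\ref{eq:standing}), $h(v_a,\mu)\le r/2$. In the Poisson scheme, $\mathcal K(v_a,u)$ is the Kullback--Leibler divergence between the two laws of the data.

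In the sampling scheme we must normalize. Put $n_a=\int v_a$ and $\bar v_a=nv_a/n_a$. Then $h(\bar v_a,v_a)=|\sqrt{n_a}-\sqrt n|\le r/2$. So $h(\bar v_a,\mu)\le r$ and $n/4\le n_a\le9n/4$. The numbers $\sqrt{n_a}$ lie in an interval of length $t$, so at least $J/40$ of them lie in an interval of length $t/40$. For two such indices, the triangle inequality gives $\sqrt{n_a/n}\,h(\bar v_a,\bar v_b)\ge t/40$, and hence $h(\bar v_a,\bar v_b)\ge t/60$. Also, $\mathcal K(v_a,u)$ is at least $n_a$ times the divergence between the normalized densities. The divergence between samples of size $n$ is therefore at most $t^2$.

In either scheme we have at least $J/40$ admissible signals within distance $r$ of $\mu$. They are $t/60$-separated, and their laws have divergence at most $t^2$ from a common law. If $J\ge80$, Fano's inequality gives
\[ k>M(\mu,r)\ge\Big(\frac t{120}\Big)^2\Big(1-\frac{t^2+\log2}{\log(J/40)}\Big). \]
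As $(t/120)^2\ge2k$, this forces $\log J\le Ck$. Thus $\mathcal B\cap tU$ is covered by $e^{Ck}$ balls of radius $t/4$.

The set $\mathcal B$ is convex and symmetric. For $w\in\mathcal B$ and $s\ge2t$, it follows that
\[ (\mathcal B-w)\cap sU\ \subseteq\ 2\mathcal B\cap sU\ \subseteq\ (s/t)(\mathcal B\cap tU). \]
Hence $\mathcal B\cap(w+sU)$ is covered by $e^{Ck}$ balls of radius $s/4$, and so by as many balls of radius $s/2$ with centres in $\mathcal B$. Finally $\mathcal B\subseteq2\sqrt n\,U$, because $|w|\le u$ for $w\in\mathcal B$. After at most $CL$ halvings the radius is below $2t$.
\end{proof}

\begin{lemma}\label{lemma:union}
Let $\Gamma$ be the set of non-zero integer vectors in $[0,5n]^p$, and let $\epsilon=1/16$. With probability at least $1-Cn^{-2}$, for all $\gamma,\gamma'\in\Gamma$,
\begin{align}
\ell(u_\gamma)-\ell(\mu)&\le-h^2(u_\gamma,\mu)+12L\|\gamma\|_0,\label{eq:single}\\
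\sum_i\varphi(Z_i)&\le36h^2(u_\gamma,u_{\gamma'})+4\epsilon^2h^2(u_\gamma,\mu)+6L(\|\gamma\|_0+\|\gamma'\|_0).\label{eq:pair}
\end{align}
Here $\varphi=\min\{\epsilon^2,\log^2(u_\gamma/u_{\gamma'})\}$, with $0/0=1$.
\end{lemma}

\begin{proof}
For (\ref{eq:single}), use (\ref{eq:exp}) with $g=\frac12\log(u_\gamma/\mu)$ and $x=6L\|\gamma\|_0$.

For (\ref{eq:pair}), note that $\min\{1,|\log y|\}\le3|\sqrt y-1|$ for $y\ge0$, and that $\mu\le2u_\gamma+2(\sqrt\mu-\sqrt{u_\gamma})^2$. Hence $\int\varphi\mu\le18h^2(u_\gamma,u_{\gamma'})+2\epsilon^2h^2(u_\gamma,\mu)$. Now use (\ref{eq:exp}) with $g=\varphi$ and $x=6L(\|\gamma\|_0+\|\gamma'\|_0)$.

At most $(5np)^s\le e^{3Ls}$ vectors in $\Gamma$ have $s$ non-zero entries, so a union bound completes the proof.
\end{proof}

\begin{lemma}\label{lemma:comp}
There is a deterministic $\beta^\circ\ge0$ with $h^2(u_{\beta^\circ},\mu)\le CLk$ such that, with probability at least $1-2n^{-2}$,
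\[ D(\beta^\circ)\le CLk\qquad\mbox{and}\qquad\ell(\mu)-\ell(u_{\beta^\circ})\le CL^2k . \]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lemma:sparse} to $\beta^*$ and a stochastic matrix with one row. Some realization $\beta'=\beta^*\xi$ has $\|\beta'\|_0\le CLk$ and $h^2(u_{\beta'},\mu)\le CLk$. Put $\beta^\circ=\beta'+\beta^*/n$ and $u^\circ=u_{\beta^\circ}$. Then $h^2(u^\circ,\mu)\le CLk$ and $u^\circ\ge\mu/n$, and $u^\circ$ vanishes where $\mu$ does.

Let $g=\mu/(nu^\circ)\le1$ on $\{\mu>0\}$. For $j$ outside the support of $\beta'$, bound the maximum in $D(\beta^\circ)$ by the sum over $i$. This gives $D(\beta^\circ)\le\|\beta'\|_0+\sum_ig(Z_i)$. Where $u^\circ\ge\mu/4$ we have $g\le4/n$, and elsewhere $\mu\le4(\sqrt\mu-\sqrt{u^\circ})^2$. So $\int g\mu\le4+4h^2(u^\circ,\mu)$, and (\ref{eq:exp}) with $x=2L$ gives the first claim.

Let $\psi=\log(\mu/u^\circ)\le L$. Apply (\ref{eq:exp}) to $\psi/L$ with $x=2L$, and use $e^a-1\le a+a^2$ for $a\le1$. With $y=u^\circ/\mu\ge1/n$, we obtain
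\[ \ell(\mu)-\ell(u^\circ)\le\int\big(y-1-\log y+L^{-1}\log^2y\big)\mu+2L^2 . \]
The bracket is at most $C(\sqrt y-1)^2$ for $y\ge1/4$, and at most $2L\le8L(\sqrt y-1)^2$ for $1/n\le y<1/4$. The integral is therefore at most $CLh^2(u^\circ,\mu)\le CL^2k$.
\end{proof}

\end{document}
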